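\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\CN{\mathcal{CN}}
\DeclareMathOperator{\tr}{tr}

\title{Compressive Binary Search Without a Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive binary search finds a spike in a known basis at the optimal SNR.
We show that low tensor rank can replace both the sparsity and the knowledge of the basis.
For signals of length $n=q^p$, $p\ge3$, with tensor-train rank at most $r$, the minimax squared error of $m$ adaptive unit-norm measurements in unit Gaussian noise is of order $rn/m$, the same as for $r$-sparse vectors.
This holds when $r\le n^c$, for a small absolute constant $c$, and $m\ge qp\cdot\mathrm{poly}(r,\log q)$.
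The rate has no logarithmic factor and needs no incoherence or conditioning assumption.
Fixed designs are worse by a factor of order at least $\max(q,\log n)$.
\end{abstract}

\section{Introduction}
In adaptive sensing, an unknown $x\in\R^n$ is observed through
\[
y_t=\langle a_t,x\rangle+z_t,\qquad t=1,\dots,m,
\]
where the $z_t$ are independent $\mathcal N(0,1)$ and each unit vector $a_t$ may depend on the earlier observations.
For a single spike of height $\mu$, Davenport and Arias-Castro \cite{DA} introduced \emph{compressive binary search} (CBS).
Malloy and Nowak \cite{MN} reallocated its measurements so that it succeeds once $\mu^2$ is a constant multiple of $n/m$, and they later treated several spikes \cite{CASS}.
On the other side, no adaptive procedure estimates all $r$-sparse vectors with squared error of smaller order than $rn/m$ \cite{ACD}.

These searches are built on the basis in which $x$ is sparse.
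A spike also has a property that mentions no basis: at every dyadic scale, the blocks of $x$ are multiples of one vector.
We ask whether a property of this kind is enough.
Let $n=q^p$. Write $\mathcal T_r$ for the set of $x\in\R^n=(\R^q)^{\otimes p}$ such that, for every $s$, the $q^s\times q^{p-s}$ matrix whose rows are the consecutive blocks of $x$ has rank at most $r$.
These are the signals of \emph{tensor-train rank} at most $r$ \cite{Os}.

For $q=2$, spikes, Haar wavelets and Walsh functions have rank one.
A damped sinusoid of any frequency has rank at most two, and a piecewise polynomial of degree $\ell$ with $k$ breakpoints has rank at most $\ell+k+1$.
Rank is subadditive, so mixtures of these are included as well (see \cite{Kh} for this use of tensors).
For general $q$, the class contains all sums of $r$ rank-one tensors. For $p=3$ it contains all tensors of Tucker rank at most $(r,r,r)$.

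The main contribution of this paper is the minimax rate
\begin{equation}\label{eq:rate}
\inf\ \sup_{x\in\mathcal T_r}\E\|\hat x-x\|^2\ \asymp\ \frac{rn}{m},
\end{equation}
with absolute constants, valid for $p\ge3$, $r\le n^c$ and $m\ge qp\cdot\mathrm{poly}(r,\log q)$.
In this range the whole of $\mathcal T_r$ is no harder than its $r$-sparse members.
In particular, the number of parameters, which can be of order $r^2qp$, does not enter the error.
The closest earlier guarantees that we know of concern the leading component of an orthogonally decomposable tensor, and they lose logarithmic factors \cite{Huang}; see Remark~\ref{rem:prior}.

\section{Main Result}
Logarithms are to base two, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $C$ and $O(\cdot)$ refer to absolute constants.
A subspace and its orthogonal projector share a symbol.
The mode-$j$ \emph{unfolding} of a tensor is the matrix whose rows are indexed by mode $j$ and whose columns are indexed by the other modes.
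An operator attached to one mode acts as the identity on the others.

We allow sensing vectors of any norm. Observing $\langle a,x\rangle$ with noise variance $\sigma^2$ is said to cost \emph{energy} $e=\|a\|^2/\sigma^2$.
Such an observation can be simulated by averaging $\lceil e\rceil$ unit-norm measurements and adding noise.
Any procedure with energy at most $m/2$ and at most $m/2$ observations is therefore admissible.
A complex vector $a$ with $\CN(0,1)$ noise costs two real observations and energy $2\|a\|^2$.

The algorithm has three parts.

\emph{Subspace search.}
The routine $\mathrm{SS}(M,\rho,e)$ uses energy $e$ to approximate the column space of a real $D_1\times D_2$ matrix $M$ of rank at most $\rho$.
Pad $M$ with zero columns so that $D_2\ge D_1$, and put $h=4\rho$.
If $D_1\le h$, return $\R^{D_1}$.
Otherwise let $J=\lfloor\log(D_1/h)\rfloor$ and $e'=e/(J+1)$.
Start from a uniformly random $h$-dimensional subspace, in $\R^{D_2}$ if $J$ is even and in $\R^{D_1}$ if $J$ is odd.
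Steps $s=1,\dots,J$ alternate between the two sides, with width $N=2^sh$.
Given an orthonormal basis $A$ of a subspace of $\R^{D_1}$, draw a standard Gaussian $D_2\times N$ matrix $\Omega$ conditioned on $\|\Omega\|^2\le2ND_2$. Observe
\[
Y=A^{\top}M\Omega+\sigma Z,\qquad \sigma^2=2hND_2/e',
\]
where $Z$ is standard Gaussian noise, and move to the range of $\Omega Y^\top$.
From the other side, do the same with $M^\top$.
Finally, with $B$ an orthonormal basis of the last subspace, observe $MB+\sigma Z$ with $\sigma^2=hD_1/e'$, and return its range.

\emph{Slice search.}
The error bound for subspace search is quadratic in the rank.
The linear dependence in \eqref{eq:rate} comes from the procedure of Fig.~\ref{fig:alg}, which applies to a $d\times d\times d$ tensor.
The \emph{slice} along a vector $a\in\mathbb C^d$ in mode $i$ is the $d\times d$ matrix obtained by contracting mode $i$ with $\bar a$.
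The procedure grows a binary tree of slices.
Each slice is used to draw two new vectors, one in each of its modes, that tend to be better aligned with the signal than their parent.
Better aligned vectors give a higher SNR, so, as in CBS, the energy can decrease geometrically with depth.
Each node holds one vector rather than $r$ of them, so all components of the signal are amplified by the same measurements.

\begin{figure}[t]\centering
\fbox{\parbox{0.94\linewidth}{\small
\underline{\bf Slice Search}\\[3pt]
parameters: $\kappa=\lceil1024r^2\log d\rceil$, \ $T=\lceil\log\kappa\rceil$, \ $K=\kappa^{38}$\\[4pt]
1) coarse: run SS twice on the mode-1 unfolding of $x$, with $\rho=r$ and $e=d^3$.
Let $P_0$ be the sum of the two subspaces, and set $x_0=(I-P_0)x$.\\[4pt]
2) tree: the root has depth $0$, mode $1$ and vector $a\sim\CN(0,I)$.
At a node with depth $t\le T$, mode $i$ and vector $a$, let $M$ be the slice of $x_0$ along $a$, with rows in mode $j$ and columns in mode $k$.\\[2pt]
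\hspace*{1em}a) trim: run SS on $\mathrm{Re}\,M$ and on $\mathrm{Im}\,M$, with $\rho=r$ and $e=4^{-t}d^2$.
Let $P$ be the sum of the two subspaces (in mode $j$), and set $L=2^{-t}(I-P)M$.\\[2pt]
\hspace*{1em}b) branch, if $t<T$: draw $g\sim\CN(0,I)$, observe $u=L^*g+z$, and then observe $Lu+z'$, with $\CN(0,I)$ noises $z,z'$.
The result is the vector of a child in mode $j$.
Repeat afresh with $L^\top$ in place of $L$ to obtain a child in mode $k$.\\[2pt]
\hspace*{1em}Go to 3) at once if any $a$, $g$ or $u$ has squared norm above $4d$.\\[4pt]
3) grow: let $W_j^0$ be the sum of all subspaces found so far in mode $j$.
For $\ell=0,\dots,K-1$ and all $i\ne j$, run SS on the mode-$j$ unfolding of $W_i^\ell x$, viewed as a $d\times(d\dim W_i^\ell)$ matrix, with $\rho=r^2$ and $e=d^3/K$.
Add the results to $W_j^\ell$ to form $W_j^{\ell+1}$.\\[4pt]
output: the estimate obtained by measuring $x$ in an orthonormal basis of $W_1^K\otimes W_2^K\otimes W_3^K$, with energy $d^3$ divided equally.
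}}
\caption{Slice search, normalized to have total energy $O(d^3)$. In step 2a, $e$ is the energy applied to the slice; the energy applied to $x$ is at most $\|a\|^2e$.}
\label{fig:alg}
\end{figure}

\emph{The full procedure.}
Let $d=q^{s_0}$, where $s_0\ge1$ is the smallest integer with $d\ge r^{400}$.
View $x$ as a $d\times d\times d'$ tensor, and put $e=m/6$.
\begin{enumerate}
\item[(i)] If $d\le4r$, set $V_{s_0}=\R^d$.
Otherwise draw a standard Gaussian $d'\times d$ matrix $\Omega$ conditioned on $\|\Omega\|_{\rm op}\le4\sqrt{d'}$.
Estimate $x'=(I\otimes I\otimes\Omega^\top/\sqrt d)x$ by slice search, rescaled to have energy $ed/(16d')$. (If $d$ is below an absolute constant $d_0$, measure every entry of $x'$ instead.)
Let $V_{s_0}$ be the span of the top $r$ left singular vectors of the mode-1 unfolding of the estimate.
\item[(ii)] For $s=s_0+1,\dots,p$, the coordinates of $x$ in $(V_{s-1}\otimes\R^q)\otimes\R^{q^{p-s}}$ form a matrix with $q^{p-s}$ columns.
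Apply SS to it, with $\rho=r$ and energy $e_s$, to obtain $V_s\subset V_{s-1}\otimes\R^q$. The allocation is
\[
e_s\propto\sqrt{n_s},\qquad n_s=4rq\max(4rq,q^{p-s}),\qquad \textstyle\sum_s e_s=e .
\]
\item[(iii)] Measure $x$ in an orthonormal basis of $V_p$, with energy $e$ divided equally, and return the result as $\hat x$.
\end{enumerate}
The procedure uses only Gaussian sampling and linear algebra, and its expected running time is polynomial in $n$ and $m$.
It needs $r$, but no information about the amplitude of $x$.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property.
Let $q\ge2$, $p\ge3$, $n=q^p$, and suppose that
\begin{equation}\label{eq:cond}
1\le r\le n^c,\qquad m\ge Cq\left(r^2p+(r\log q)^C\right).
\end{equation}
Then the procedure above can be run with at most $m$ unit-norm measurements, and
\[
\E\|\hat x-x\|^2\le C\,\frac{rn}{m}\qquad\text{for every }x\in\mathcal T_r .
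\]
Conversely, every adaptive procedure has $\E\|\hat x-x\|^2\ge rn/(128m)$ for some $r$-sparse $x$, and all such $x$ belong to $\mathcal T_r$.
\end{thm}

The proof uses three lemmas. The first analyzes subspace search. Its bound holds in expectation, uniformly in the amplitude of $M$.

\begin{lem}\label{lem:ss}
$\mathrm{SS}(M,\rho,e)$ uses energy at most $e$ and at most $12\rho D_1$ observations. It returns a subspace $P$ of dimension at most $4\rho$ with
\[
\E\|(I-P)M\|^2\le\frac{256\rho^2D_1\max(D_1,D_2)\log(2+D_1/\rho)}{e}.
\]
\end{lem}
\begin{proof}
The energy and the number of observations follow from the description.
Assume $D_2\ge D_1>h$ and $M\neq0$.
Let $M=U\Lambda V^\top$ be a thin singular value decomposition, with rank $\rho'\le\rho$, singular values $\lambda_i$ and left singular vectors $u_i$.
Let $\epsilon_i$ denote the $i$th coordinate vector. For a subspace of $\R^{D_1}$ with orthonormal basis $A$, define
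\[
\tau_i=\frac1{D_1}\min\{\|a\|^2:a\in\operatorname{range}A,\ U^\top a=\epsilon_i\}.
\]
On the other side use $V$ and $D_2$ instead.
If all $\tau_i$ are finite, then $D_1\tau_i=[(U^\top AA^\top U)^{-1}]_{ii}$.
We use the inverse Wishart mean: a $\rho'\times N$ matrix $G$ with independent $\mathcal N(0,\Xi)$ columns has $\E(GG^\top)^{-1}=\Xi^{-1}/(N-\rho'-1)$ when $N\ge\rho'+2$.

Consider one step from a fixed $A$ with all $\tau_i$ finite, at first with $\Omega$ unconditioned.
Put $\Gamma=V^\top\Omega$ and $S=\Lambda U^\top AA^\top U\Lambda/\sigma^2$.
By Gaussian regression,
\[
\Gamma=\hat\Gamma+(I+S)^{-1/2}G .
\]
Here $\hat\Gamma=\E[\Gamma\mid Y]$ has independent $\mathcal N(0,S(I+S)^{-1})$ columns, its rows lie in the row space of $Y$, and $G$ is standard Gaussian and independent of $Y$.
Let $H$ be an orthonormal basis of the $(h-\rho')$-dimensional intersection of that row space with $\ker\hat\Gamma$. Set
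\[
w_1=\hat\Gamma^+\epsilon_i,\qquad w=w_1-H(GH)^+Gw_1 .
\]
Then $w$ lies in the row space of $Y$, and $\Gamma w=\epsilon_i$.
Since $w_1$ is orthogonal to the columns of $H$, the variables $Gw_1$ and $GH$ are independent given $Y$. Therefore
\[
\E\|w\|^2=\Big(1+\frac{\rho'}{h-2\rho'-1}\Big)\frac{1+(S^{-1})_{ii}}{N-\rho'-1}
\le\frac4N\Big(1+\frac{\sigma^2D_1\tau_i}{\lambda_i^2}\Big).
\]
The vector $\Omega w$ lies in the new subspace and satisfies $V^\top\Omega w=\epsilon_i$.
Because $(I-VV^\top)\Omega$ is independent of $w$, we have $\E\|\Omega w\|^2\le1+D_2\E\|w\|^2$.
The event on which $\Omega$ is conditioned has probability at least $1/2$, so conditioning at most doubles this bound.
Using $N\le D_1\le D_2$, the new value $\tau_i'$ satisfies
\[
\E\tau_i'\le\frac{10}N+\frac{\lambda_0^2}{4\lambda_i^2}\,\tau_i,\qquad \lambda_0^2:=\frac{64hD_1D_2}{e'} .
\]
The same bound holds in the other direction. In particular, all $\tau_i$ remain finite almost surely.

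The initial subspace is the range of a Gaussian matrix with $h$ columns, and the choice $w=\Gamma^+\epsilon_i$ gives $\E\tau_i\le3/h$.
If $\lambda_i\ge\lambda_0$, induction now gives $\E\tau_i\le20/(2^sh)$ after step $s$. This is at most $40/D_1$ for $s=J$.
Choose $w$ with $V^\top Bw=\epsilon_i$ and $\|w\|^2=D_2\tau_i$.
The returned subspace contains $\lambda_iu_i+\sigma Zw$, so
\[
\E\|(I-P)\lambda_iu_i\|^2\le\sigma^2D_1D_2\,\E\tau_i\le40hD_1D_2/e'\le\lambda_0^2 .
\]
For $\lambda_i<\lambda_0$ the bound $\lambda_0^2$ is trivial. Summing over $i$ proves the lemma.
\end{proof}

A classical argument of Flanders \cite{Fl} shows that if $M$ has maximal rank in a linear space of matrices, then every matrix in the space vanishes once both the column space and the row space of $M$ are projected out.
The second lemma is a stable version, with an error linear in the rank.
The identity in its proof is an instance of the master equation of Haagerup and Thorbj{\o}rnsen \cite{HT}.

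\begin{lem}\label{lem:fl}
Let $M=\sum_lg_lX_l$, where the $X_l$ are fixed complex matrices and the $g_l$ are independent $\CN(0,1)$.
If $\operatorname{rank}M\le r$ almost surely, then for every $\theta>0$,
\[
\E\sum_l\tr\big[X_l^*(I+MM^*/\theta)^{-1}X_l(I+M^*M/\theta)^{-1}\big]\le r\theta .
\]
\end{lem}
\begin{proof}
By scaling, take $\theta=1$. Let $Q=(I+M^*M)^{-1}M^*$, which is bounded and has bounded derivatives. Differentiation gives
\[
\partial Q/\partial\bar g_l=(I+M^*M)^{-1}X_l^*(I-MQ)=(I+M^*M)^{-1}X_l^*(I+MM^*)^{-1}.
\]
By Gaussian integration by parts, $\E[g_lf]=\E[\partial f/\partial\bar g_l]$. The left side of the claim therefore equals
\[
\E\sum_lg_l\tr(QX_l)=\E\tr\big[(I+M^*M)^{-1}M^*M\big]\le r .\qedhere
\]
\end{proof}

The third lemma is the main step.

\begin{lem}\label{lem:cube}
Let $x\in\R^{d\times d\times d}$, $d\ge2$, have mode-1 and mode-3 unfoldings of rank at most $r$, where $r\le d^{1/400}$.
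For any $e>0$, slice search rescaled to energy $e$ (or direct measurement, if $d<d_0$) uses at most $Cd(r\log d)^{80}$ observations and has $\E\|\hat x-x\|^2\le Crd^3/e$.
\end{lem}
\begin{proof}
Choose $d_0$ so that $d\ge d_0$ implies $d\ge\kappa^{160}$.
For $d<d_0$, direct measurement takes $d^3$ observations and has error $d^6/e$, which suffices.
Let $d\ge d_0$.
Multiplying all sensing vectors by a constant is equivalent to rescaling $x$.
It is thus enough to show that the procedure as normalized in Fig.~\ref{fig:alg} has energy $O(d^3)$ and error $O(r)$.

Both $x$ and $x_0$ have mode-1 and mode-3 ranks at most $r$, and hence mode-2 rank at most $r^2$.
Every slice retains mode 1 or mode 3, so it has rank at most $r$. The ranks passed to SS are therefore valid.

\emph{Budget.}
A node of depth $t$ makes at most four matrix-vector observations.
Each has $d$ coordinates, with energy at most $2\cdot4^{-t}(4d)^2$ per coordinate.
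Trimming also costs $O(4^{-t}d^3)$.
There are $2^t$ nodes of depth $t$, so the tree costs $O(d^3)$, as do the other steps.

The tree has at most $4\kappa$ nodes, and every $W_j^\ell$ has dimension $O(r^2K)=O(\kappa^{39})$.
The output step thus makes $O(\kappa^{117})=O(d)$ observations, and its noise adds $O(d^2/d^3)$ to the error.
In total there are $O(\kappa^{39}d)$ observations, which is within the stated bound.
It remains to bound $\E\|x-W_1^KW_2^KW_3^Kx\|^2$.

\emph{Some round of step 3 nearly splits the tensor.}
Write $Z_j^\ell=I-W_j^\ell$.
The subspaces in each mode are nested, so these projectors commute with each other and with $P_0$.
Define
\[
\mathcal E=\sum_{\ell<K}\sum_{i\ne j}\|W_i^\ell Z_j^{\ell+1}x\|^2 .
\]
Lemma~\ref{lem:ss} gives $\E\mathcal E\le Cr^6K^3(\log d)/d\le C\kappa^{-36}$. For $i\neq j$,
\[
\|W_i^\ell Z_j^\ell x_0\|^2\le\|(W_j^{\ell+1}-W_j^\ell)x_0\|^2+\|W_i^\ell Z_j^{\ell+1}x\|^2 .
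\]
The first terms on the right sum over $\ell$ to at most $\|x_0\|^2$. Hence some $\ell<K$ satisfies
\begin{equation}\label{eq:delta}
\delta^2:=\sum_{i\ne j}\|W_i^\ell Z_j^\ell x_0\|^2\le\frac{6\|x_0\|^2}K+\mathcal E .
\end{equation}
Take the first such $\ell$, drop it from the notation, and let $v=Z_1Z_2Z_3x=Z_1Z_2Z_3x_0$.
In a common eigenbasis of the projectors one checks that
\[
I-W_1^KW_2^KW_3^K\preceq Z_1Z_2Z_3+\sum_{i\ne j}W_iZ_j^K .
\]
Consequently
\begin{equation}\label{eq:bias}
\|x-W_1^KW_2^KW_3^Kx\|^2\le\|v\|^2+\mathcal E,
\end{equation}
and we must show that $\E\|v\|^2=O(r)$.

\emph{A good event.}
For the analysis, continue the tree to depth $T$ even if the procedure abandons it.
Given its ancestors, the vector $a$ of a node is $\CN(0,\Sigma)$.
At the root $\Sigma=I$. At the two children of a node,
\begin{equation}\label{eq:Sigma}
\Sigma=I+LL^*+(LL^*)^2\qquad\text{and}\qquad\Sigma=I+L^\top\bar L+(L^\top\bar L)^2 .
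\end{equation}
Let $\Pi_i$ be the column space of the mode-$i$ unfolding of $x_0$.
Let $\mathcal G$ be the event that $\|x_0\|\le\kappa$, that the tree is not abandoned, and that
\[
\|L\|^2\le\kappa^3,\qquad\|\Pi_ia\|^2\le\kappa^8
\]
at every node, where $i$ is the mode of the node.

Condition on $x_0$.
By Lemma~\ref{lem:ss}, $\E\|L\|^2\le\kappa$ at each node, so the bound on $L$ fails there with probability at most $\kappa^{-2}$.
When it holds, the vectors drawn in step 2b have covariances of the form $I+\Xi$, with $\Xi\succeq0$ and $\tr\Xi\le2\kappa^6$. The same is true of the root vector.
By Chebyshev's inequality, each such vector has squared norm above $4d$ with probability $O(\kappa^6/d)$.
Also $\E\|\Pi_ia\|^2\le r^2+2\kappa^6$, so the bound on $\Pi_ia$ fails with probability $O(\kappa^{-2})$.
Summing over the nodes, the conditions on the tree fail with probability $O(1/\kappa)$, whatever $x_0$ is.

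Each of the two independent runs in step 1 has mean error at most $\kappa$.
Thus $\E\|x_0\|^2\le\kappa$ and $\PP(\|x_0\|^2>s)\le\kappa^2/s^2$. The latter gives $\E[\|x_0\|^2;\|x_0\|>\kappa]\le2$.
Since $\|v\|\le\|x_0\|$, we obtain
\begin{equation}\label{eq:bad}
\E[\|v\|^2;\mathcal G^c]=O(1).
\end{equation}

\emph{The mass lost at one node.}
Put $\theta_t=64^t$. For a node $\nu$ with depth $t$, mode $i$, covariance $\Sigma$ and slice $M$, define
\[
R_j=(I+MM^*/\theta_t)^{-1},\qquad R_k=(I+M^\top\bar M/\theta_t)^{-1},\qquad
\Delta_\nu=\langle x_0,(\Sigma\otimes R_j\otimes R_k)x_0\rangle\ge0,
\]
where the three factors act on modes $i,j,k$.
Write $a=\Sigma^{1/2}\bar g$, and let $X_l$ be the slice of $x_0$ along the $l$th column of $\Sigma^{1/2}$.
Then $M=\sum_lg_lX_l$, and $\Delta_\nu$ is the sum in Lemma~\ref{lem:fl}. Hence
\begin{equation}\label{eq:Delta}
\E\Delta_\nu\le r\theta_t .
\end{equation}

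The residual $v$ depends on all of the noise, so Lemma~\ref{lem:fl} cannot be applied to it directly.
Instead we bound $\|v\|^2$ by the $\Delta_\nu$, deterministically on $\mathcal G$.

\emph{Passing to the residual.}
At each node, let
\[
M^\circ=W_jMW_k+Z_jMZ_k,\qquad L^\circ=W_jLW_k+Z_jLZ_k,\qquad N=Z_jMZ_k .
\]
The two discarded blocks of $M$ are slices of $W_jZ_kx_0$ and $Z_jW_kx_0$. Therefore
\[
\|M-M^\circ\|\le\|\Pi_ia\|\,\delta\le\kappa^4\delta .
\]
The trimming subspace $P$ lies in $W_j$. It follows that $\|L-L^\circ\|\le\kappa^4\delta$ and $Z_jLZ_k=2^{-t}N$.

Define $\Sigma^\circ$, $R_j^\circ$, $R_k^\circ$ and $\Delta^\circ_\nu$ by substituting $M^\circ$ for $M$ and, in \eqref{eq:Sigma}, the parent's $L^\circ$ for its $L$.
We have $\|M^\circ\|\le\|M\|\le\kappa^5$ and $\|L^\circ\|^2\le\|L\|^2\le\kappa^3$.
By the resolvent identity and \eqref{eq:Sigma}, each of $\Sigma,R_j,R_k$ moves by $O(\kappa^9\delta)$ in operator norm.
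The covariances have operator norm at most $3\kappa^6$, and the resolvents at most $1$. Thus
\begin{equation}\label{eq:pert}
\Delta_\nu^\circ\le\Delta_\nu+C\kappa^{17}\delta .
\end{equation}

The operators marked $\circ$ are positive semidefinite, and block diagonal with respect to $W$ and $Z$ in their modes.
For a node $\nu$ of depth $t$, let $F'$ and $F''$ be the spectral projectors of $NN^*$ and $N^\top\bar N$ onto the eigenvalues above $\theta_t$.
Assign $F'$ and $F''$ to the children of $\nu$ in modes $j$ and $k$, and assign $Z_1$ to the root.
Write $F_\nu$ for the projector assigned to $\nu$.
Looking at the $Z$ blocks gives
\[
R_j^\circ\succeq\tfrac12(Z_j-F'),\qquad R_k^\circ\succeq\tfrac12(Z_k-F''),\qquad\Sigma^\circ\succeq G_tF_\nu ,
\]
where $G_0=1$ and $G_t=(4^{-(t-1)}\theta_{t-1})^2=256^{t-1}$ for $t\ge1$.
The last inequality comes from the squared term in \eqref{eq:Sigma}.
All three lower bounds are supported on the $Z$ blocks, so
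\[
\Delta_\nu^\circ\ge\tfrac14G_t\,\|F_\nu(Z_j-F')(Z_k-F'')v\|^2 .
\]
The projectors $F_\nu,F',F''$ act on different modes and therefore commute. This yields
\begin{equation}\label{eq:tele}
\|F_\nu v\|^2\le\|F'v\|^2+\|F''v\|^2+4\Delta_\nu^\circ/G_t .
\end{equation}

At the root, $F_\nu v=v$.
At depth $T$ we have $\|N\|^2\le4^T\kappa^3\le32^T\le\theta_T$, so $F'=F''=0$.
The sum of \eqref{eq:tele} over the tree therefore telescopes. With \eqref{eq:pert}, it gives
\[
\|v\|^2\le\sum_\nu\frac{4\Delta_\nu}{G_{t(\nu)}}+C\kappa^{18}\delta\qquad\text{on }\mathcal G,
\]
where $t(\nu)$ is the depth of $\nu$.
By \eqref{eq:delta}, $\E[\delta^2;\mathcal G]\le C\kappa^{-36}$. Using \eqref{eq:Delta},
\[
\E[\|v\|^2;\mathcal G]\le4r\Big(1+\sum_{t\ge1}\frac{2^t\,64^t}{256^{t-1}}\Big)+O(1)=1028\,r+O(1).
\]
Together with \eqref{eq:bias} and \eqref{eq:bad}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
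Take $c=1/2000$. Since $\lfloor p/3\rfloor\ge p/5$, we have $3s_0\le p$, and so $d'\ge d$.

\emph{Stage (i).}
Nothing is lost if $d\le4r$, so assume $d>4r$.
The bound on $\|\Omega\|_{\rm op}$ ensures that this stage applies energy at most $e$ to $x$.
The tensor $x'$ satisfies the hypotheses of Lemma~\ref{lem:cube}. Given $\Omega$, its estimate $\hat x'$ therefore has mean squared error at most $Crn/e$.
The truncated singular value decomposition is a best rank-$r$ approximation, so $\|(I-V_{s_0})x'\|\le2\|\hat x'-x'\|$.

Let $H$ be a $d'\times r$ matrix with orthonormal columns whose span contains the mode-3 column space of $x$. Then
\[
\|(I-V_{s_0})x\|^2\le d\,\|(H^\top\Omega)^+\|_{\rm op}^2\,\|(I-V_{s_0})x'\|^2 .
\]
By \cite[Prop.~10.4]{HMT}, a standard Gaussian $r\times d$ matrix $G$ with $d-r\ge4$ satisfies
\[
\PP\Big(\|G^+\|_{\rm op}\ge\frac{3t\sqrt d}{d-r+1}\Big)\le t^{-(d-r)},\qquad t\ge1 .
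\]
Hence $d\,\E\|G^+\|_{\rm op}^2\le C$.
An unconditioned $\Omega$ has $\E\|\Omega\|_{\rm op}\le2\sqrt{d'}$, so the conditioning costs at most a factor of two.
Thus $\E\|(I-V_{s_0})x\|^2\le Crn/e$.

\emph{Stages (ii) and (iii).}
The subspaces $V_s\otimes\R^{q^{p-s}}$ decrease with $s$, so the squared losses of the steps add.
The matrix at step $s$ has rank at most $r$ and at most $4rq$ rows.
By Lemma~\ref{lem:ss}, its expected loss is at most $Cr^2n_s(\log q)/e_s$.
The $n_s$ decrease geometrically, except for at most $2+\log(4r)$ final terms equal to $(4rq)^2$.
The total expected loss is therefore at most
\[
\frac{Cr^2\log q}{e}\Big(\sum_s\sqrt{n_s}\Big)^2
\le\frac{Cr^2\log q}{e}\Big(\frac{rn}{d}+r^2q^2\log^2(2r)\Big)\le\frac{Cn}{e}.
\]
The last step uses $d\ge\max(q,r^{400})$, $q\le n^{1/3}$ and $r\le n^c$.
Stage (iii) adds error at most $16r^2/e$. Altogether the error is at most $Crn/m$.

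The total energy is at most $3e=m/2$.
Since $d\le qr^{400}$, the number of observations is $O(q(r\log q)^{560}+r^2qp)$, which is at most $m/2$ by \eqref{eq:cond}.

\emph{Lower bound.}
This part is known up to the constant \cite{ACD}, and we include a short proof.
Choose $r$ disjoint blocks of $N=\lfloor n/r\rfloor\ge4$ coordinates, and let $\mu^2=rN/(8m)$.
Independently for each block, leave it empty with probability $1/2$, and otherwise place the value $\mu$ at a uniform position.
Let $\PP_{b,0}$ and $\PP_{b,i}$ be the joint laws of the data and the other blocks, given that block $b$ is empty or has its spike at $i$.
The divergence from the first to the second, in nats, is
\[
\mathrm{KL}(\PP_{b,0}\,\|\,\PP_{b,i})=\frac{\mu^2}2\,\E_{b,0}\sum_ta_t(b,i)^2\le\mu^2\,\E\sum_ta_t(b,i)^2 .
\]
Its average over $(b,i)$ is at most $\mu^2m/(rN)=1/8$.
By Pinsker's inequality, the average total variation distance is at most $1/4$.
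On average over the occupied blocks, the largest entry of $\hat x$ in the block is therefore at the spike with probability at most $1/N+1/4\le1/2$.
Each miss costs at least $\mu^2/2$.
The Bayes risk is thus at least $r\mu^2/8\ge rn/(128m)$.
\end{proof}

\begin{remark}
Under \eqref{eq:cond}, the rate \eqref{eq:rate} holds for every class that lies between the $r$-sparse vectors and $\mathcal T_r$. Sums of $r$ rank-one tensors are one example.
On $\mathcal T_r$, fixed designs do much worse.
Split $x$ into $n/q$ consecutive blocks of length $q$.
The $r$ blocks that a fixed design measures least receive total energy at most $mrq/n$, and they span a subspace of $\mathcal T_r$ of dimension $rq$.
Energy $e$ on a $D$-dimensional subspace leaves minimax error at least $D^2/e$, as a wide Gaussian prior shows.
The error of a fixed design is thus at least $q\cdot rn/m$.
It is also at least a constant times $\log(n/r)\cdot rn/m$, by \cite{CD}.
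For $q\times q\times q$ tensors, adaptivity therefore gains a factor of order at least $n^{1/3}$.
\end{remark}

\begin{remark}\label{rem:prior}
Huang et al.\ \cite{Huang} use noisy power iterations for bandits whose reward is an orthogonally decomposable tensor.
They obtain the optimal power of the dimension for finding a near-optimal action, up to logarithmic factors and powers of the rank.
Rank-one models are also studied in \cite{LH,RHJR}, adaptive tensor completion in \cite{KS}, and the number of adaptive rounds in \cite{KW}.
None of these works gives \eqref{eq:rate}.
Among our tools, subspace search is a variant of the noisy power method \cite{HP} and the randomized range finder \cite{HMT}.
Stage (ii) is the tensor-train sweep of \cite{Os}, with an uneven allocation in the spirit of \cite{MN}.
Step 3 of slice search borrows the idea of region growing \cite{LR}.
The new ingredients are the tree of slices and the telescoping bound \eqref{eq:tele}.
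\end{remark}

\begin{remark}
Malloy and Nowak \cite{MN} contrast CBS, whose steps become cheaper, with noisy binary search, whose steps do not.
Both behaviors occur here.
In subspace search, the improved SNR of one step is spent on the doubled width of the next. All steps cost the same, and this is the source of the logarithm in Lemma~\ref{lem:ss}.
With a third mode, the gain from one contraction is available throughout the power iteration on the other two.
The gain is then squared at each level of the tree, and the costs become summable.
This is why the proof needs $p\ge3$.
\end{remark}

\begin{remark}
The exponents in \eqref{eq:cond} have not been optimized, and the constants are far too large to suggest practical use.
Some polynomial restriction on $r$ is necessary.
If $q=2$ and $r\le\sqrt n$ is a power of two, then $\mathcal T_r$ contains all vectors supported on the first $r^2$ coordinates.
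Even adaptive procedures then have error at least $r^4/m$, so \eqref{eq:rate} fails when $r/n^{1/3}\to\infty$.
We do not know whether it holds up to that point.
The theorem also assumes that the rank is at most $r$ exactly, and makes no claim about signals that are only close to $\mathcal T_r$.
\end{remark}

\end{document}
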